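# EXACT LINEAR PROGRAMMING WITH AN OPTIMAL NUMBER OF CALLS TO A SEPARATION ORACLE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study linear programs in $n$ variables whose constraints are accessible only through an oracle returning a violated row. The feasible set need not be full-dimensional, bounded, or nonempty. Given a lower bound $\delta$ on the condition measure used by Dadush, Végh, and Zambelli, our deterministic algorithm solves the program exactly with $O(n\log(n/\delta))$ oracle calls and $O(n^3\log(n/\delta))$ operations in the real model with square roots. Both bounds are independent of the objective and improve the previous ones by a factor of at least $n$. With polynomially many additional operations, the same order of calls yields dual certificates and requires no knowledge of $\delta$. The number of calls is optimal for $\delta\le n^{-2}$, even among randomized algorithms. We also prove that the oracle complexity for rational rows of binary size at most $\varphi$ is $\Theta(n^2\varphi)$, provided that $\varphi$ is at least a sufficiently large multiple of $n$. The lower bound exceeds the classical one by a factor of $n$ and holds for full-dimensional cones with three nonzero coefficients per row.

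## 1. INTRODUCTION

This paper determines, up to a constant factor, how many calls to a separation oracle are needed to solve a linear program exactly. We write the program as

$$\max\{c^Tx:\ Ax\ge \mathbf 0,\ x_1=1\}, \tag{1.1}$$

where $A$ is a real matrix with $n\ge2$ columns and $x_1\ge0$ is one of the inequalities $Ax\ge\mathbf 0$. Every linear program in $n-1$ variables has this form, with the right-hand sides in the first column. Given $x\neq\mathbf 0$, the oracle either confirms $Ax\ge\mathbf 0$ or returns some violated row.

Scale the rows to unit length, and let $\delta_A$ be the smallest positive distance from a row to a subspace spanned by other rows. This is the condition measure used in [3].

Chubanov [1] finds a nonzero solution of $Ax\ge\mathbf 0$ in polynomial oracle time when the cone is full-dimensional. His method produces short nonnegative combinations of rows and measures progress by a determinant. A faster rescaling method is given in [2]. The cutting-plane methods of Vaidya [12] and of Jiang, Lee, Song, and Wong [8] need $O(n\log(n/\varepsilon))$ calls for accuracy $\varepsilon$, and the latter needs $O(n^2)$ operations per call. A deterministic method with quadratic work per iteration appears in [13]. These methods require an interior or return approximate solutions.

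For rational data, exact solutions can be obtained by lattice methods; see Grötschel, Lovász, and Schrijver [6], Frank and Tardos [5], and Jiang [7]. For real data, Dadush, Végh, and Zambelli [3, Theorem 1.3] find exact primal and dual solutions, or certificates of infeasibility, without knowing $\delta_A$. They use $O(n^2\log(n/\delta_A))$ calls and $O(n^4\log(n/\delta_A)+n^5\log\log(1/\delta_A))$ operations. Their algorithm runs an approximate method, turns an inequality into an equation, and starts again, up to $n$ times. They point to smaller numbers of calls and operations as a remaining direction for improvement.

The classical lower bound comes from bisection in each coordinate [11]. For rows of total binary size $\varphi$, it gives $\Omega(n\varphi)$ calls. The bound $\Omega(n^2\log M)$ of Maass and Turán [10] uses dense rows with entries up to $M$, so it is also of order $n\varphi$. We know of no stronger earlier bound in terms of $\varphi$.

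Our results are as follows.

- Given $\delta\le\delta_A$, problem (1.1) can be solved exactly with $O(n\log(n/\delta))$ calls and $O(n^3\log(n/\delta))$ operations (Theorem 2.1). The same holds for the problem of [1], without its assumption of full dimension.
- With no bound on $\delta_A$ given, $O(n\log(n/\delta_A))$ calls and polynomially many operations produce the answer together with a certificate (Corollary 2.1).
- For $\delta\le n^{-2}$, every randomized algorithm needs $\Omega(n\log(n/\delta))$ calls (Proposition 3.1).
- For integer rows with three nonzero entries bounded by $M\ge\sqrt n$, the oracle complexity is $\Theta(n^2\log M)$. For rows of binary size at most $\varphi\ge Cn$, where $C$ is an absolute constant, it is $\Theta(n^2\varphi)$ (Theorem 3.1 and Corollary 3.1).

Operations are counted in the real model with square roots. Unlike [1], we do not bound the binary sizes of intermediate numbers.

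Several ingredients are known. A short combination exposes a nearly tight row, as in [1], and $\delta_A$ allows us to make that row an equation, as in [3]. Inserting and deleting rows according to leverage scores is due to Vaidya [12]. Updating a scaling one coordinate at a time goes back to Karmarkar [9], and [13] also maintains a log-determinant under rank-one changes. Potentials are carried across reductions of dimension in [2] for explicit systems, in [7] for rational minimizers, and by Ene and Nguyen [4] for submodular minimization.

What removes the restarts here is a potential that depends only on the current subspace and on a nonnegative combination of inequalities. The algorithm keeps no interior point, so nothing has to be recentered when the subspace shrinks. Each new equation costs only $O(\log(n/\delta))$ in potential, whatever the objective is.

## 2. ALGORITHM

Throughout this section the rows of $A$ have unit length and are written as column vectors. We denote the row $\mathbf e_1$ by $d$. Call a unit vector $g$ *elementary* if every row $a$ satisfies either $a^Tg=0$ or $a^Tg\ge\delta_A$.

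**Lemma 2.1.** *The cone $\{x:Ax\ge\mathbf 0\}$ is generated by elementary vectors.*

*Proof.* Unit vectors in $\ker A$ are elementary. The cone is the sum of $\ker A$ and a pointed cone in the row space $V$ of $A$. Let the unit vector $g$ span an extreme ray of the pointed cone. The rows vanishing at $g$ span $V\cap g^\perp$, and the distance from a row $a$ to this subspace is $a^Tg$. ∎

A *state* consists of a subspace $L\subseteq\mathbb R^n$, vectors $b_1,\dots,b_m\in\mathbb R^n$, and multipliers $y_1,\dots,y_m>0$. Let $B$ have rows $b_j^T$, and let the columns of $U$ be an orthonormal basis of $L$. Define

$$\Pi=UU^T,\qquad H=U^T(I+B^TB)U,\qquad Q=UH^{-1}U^T,$$

$$r=\Pi B^Ty,\qquad P_{ij}=b_i^TQb_j,\qquad \sigma_j=P_{jj},\qquad \rho_j=\sigma_j/y_j .$$

The matrices $U$ and $H$ are needed only in the analysis. From $\Pi(I+B^TB)Q=\Pi$ we obtain, for every $v$,

$$\Pi v-\Pi B^TBQv=Qv,\qquad \|Qv\|^2+\|BQv\|^2=v^TQv. \tag{2.1}$$

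The Cauchy–Schwarz inequality, (2.1), and $\sum_j\sigma_j=\operatorname{tr}(I-H^{-1})$ give

$$P_{ij}^2\le\sigma_i\sigma_j,\qquad \sum_{j\ne i}P_{ij}^2\le\sigma_i(1-\sigma_i),\qquad \sum_j\sigma_j\le n. \tag{2.2}$$

If $\omega vv^T$ is added to $B^TB$, then

$$\det H\ \text{ is multiplied by }\ 1+\omega v^TQv,\qquad Q\ \text{ becomes }\ Q-\frac{\omega\,Qvv^TQ}{1+\omega v^TQv}. \tag{2.3}$$

Fix $\gamma=10^{-6}$, $\beta=10^{-4}$, and $\eta=10^{-3}$. We have not tried to optimize these constants. The *potential* of a state is

$$\Psi=\frac12\log\det H+\sum_{j=1}^m\psi(\sigma_j,y_j)-\frac12\|r\|^2-27\gamma m,$$

where

$$\psi(\sigma,y)=y-\frac{2(\sigma-y)^2}{y}=4\sigma-y-\frac{2\sigma^2}{y}.$$

We will use

$$\psi\le4\sigma,\qquad \frac{\partial\psi}{\partial\sigma}=4\Big(1-\frac\sigma y\Big),\qquad \frac{\partial\psi}{\partial y}=\frac{2\sigma^2}{y^2}-1. \tag{2.4}$$

The next lemma bounds the cost of imposing an equation. Here $\|H\|$ is the largest eigenvalue of $H$.

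**Lemma 2.2.** *Let $\Pi a\ne\mathbf 0$. Replacing $L$ by $L\cap a^\perp$ decreases $\Psi$ by at most $4+\frac12\log\|H\|$. It increases neither $\|r\|$ nor $\|H\|$.*

*Proof.* The new $r$ is an orthogonal projection of the old one. By eigenvalue interlacing, $\|H\|$ does not grow and $\det H$ is divided by at most $\|H\|$. The new $Q$ is

$$Q-\frac{Qaa^TQ}{a^TQa}. \tag{2.5}$$

Thus no $\sigma_j$ increases, and their total decrease is $\|BQa\|^2/(a^TQa)\le1$. Finally, $\partial\psi/\partial\sigma\le4$. ∎

Put

$$E=\max_j|\rho_j-1|,\qquad R=1+E,\qquad y_{\min}=\min_jy_j,$$

with $E=0$ and $y_{\min}=\infty$ when $m=0$. Note that $\rho_j\le R$ for all $j$. The *trial point* of the state is

$$x=Q\Big(r+\sum_j(2\rho_j^2-1)b_j\Big)\in L. \tag{2.6}$$

It need not satisfy the inequalities $b_j^Tx\ge0$.

For $v\in\mathbb R^n$ and $t\in\mathbb R$, let $\Delta=-tBQv$. By (2.1),

$$\Pi\big(B^T(y+\Delta)+tv\big)=r+tQv. \tag{2.7}$$

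A *shift by $(t,v)$* replaces $y$ by $y+\Delta$ and $r$ by $r+tQv$ in the formula for $\Psi$. After a shift we always incorporate the term $tv$ into the list, so that $r=\Pi B^Ty$ holds again.

**Lemma 2.3.** *If $|\Delta_j|\le y_j/2$ for all $j$, then the shift changes $\Psi$ by at least*

$$-t\,v^Tx-t^2(v^TQv)\Big(\frac{4R^2}{y_{\min}}+\frac12\Big). \tag{2.8}$$

*Proof.* We have the identity

$$\psi(\sigma_j,y_j+\Delta_j)-\psi(\sigma_j,y_j)=(2\rho_j^2-1)\Delta_j-\frac{2\rho_j^2\Delta_j^2}{y_j+\Delta_j}.$$

The term $-\frac12\|r\|^2$ changes by $-t\,r^TQv-\frac12t^2\|Qv\|^2$. The linear terms sum to $-t\,v^Tx$. The remaining terms are bounded using $y_j+\Delta_j\ge y_{\min}/2$ and (2.1). ∎

The *basic procedure* executes the first applicable case among the following three.

**(i) Doubling or deletion,** if $R^2y_{\min}<\gamma$. Choose $i$ with $y_i=y_{\min}$ and put $t_0=y_i/(1-\sigma_i)$. If $t_0b_i^Tx\le-4\gamma$, shift by $(t_0,b_i)$ and then add $t_0$ to $y_i$. Otherwise, shift by $(-t_0,b_i)$ and then delete $b_i$.

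**(ii) Rescaling,** if $E>1/4$. Choose $i$ with $|\rho_i-1|=E$ and put $s=\eta\operatorname{sign}(1-\rho_i)$. Replace $(b_i,y_i)$ by $(e^sb_i,e^{-s}y_i)$.

**(iii) Insertion,** otherwise. Request a vector $a$ with

$$\Pi a\ne\mathbf 0,\qquad a^Tx\le0. \tag{2.9}$$

Let $v$ be the positive multiple of $a$ with $v^TQv=\beta$. Shift by $(\beta,v)$ and append $v$ with multiplier $\beta$.

In case (i), the coefficient of $b_i$ on the left of (2.7) is $y_i\pm t_0(1-\sigma_i)$, which equals $2y_i$ or $0$. Hence every case preserves $r=\Pi B^Ty$.

**Lemma 2.4.** *The basic procedure keeps the multipliers positive and increases $\Psi$ by at least $\eta\gamma/20$. Moreover:*

*(a) $\|r\|$ grows by at most $1$, and $\|H\|$ at most doubles;*

*(b) a vector that is appended or lengthened has multiplier at least $\gamma/8$ afterwards;*

*(c) case (iii) occurs only when $m\le3n/\gamma$.*

*Proof. Case (i).* We have $R\sigma_i\le R^2y_i<\gamma$ and $t_0\le2y_i\le2\gamma$. Since $y_i$ is minimal,

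$$|\Delta_j|\le t_0\sqrt{\sigma_i\sigma_j}\le2y_iR\sqrt{y_iy_j}\le2\gamma y_j .$$

So Lemma 2.3 applies. The quadratic loss in (2.8) is at most

$$4y_i^2\sigma_i\Big(\frac{4R^2}{y_i}+\frac12\Big)\le16\gamma^2+2\gamma^3\le\gamma.$$

If $t_0b_i^Tx\le-4\gamma$, the shift gains at least $3\gamma$. Adding $t_0$ to $y_i$ loses at most $t_0\le2\gamma$, by (2.4). The net gain is at least $\gamma$.

Otherwise the shift loses at most $5\gamma$. The deletion then loses $-\frac12\log(1-\sigma_i)\le\gamma$ in the determinant term and at most $4\sigma_i\le4\gamma$ from the $i$th summand.

Each remaining $\sigma_j$ increases by $P_{ij}^2/(1-\sigma_i)\le\sigma_j$, and these increases sum to at most $\sigma_i$. The ratios $\sigma_j/y_j$ stay at most $4R$. By (2.4), the remaining summands lose at most $16R\sigma_i\le16\gamma$. Since $m$ decreases by one, the net gain is at least $(27-5-1-4-16)\gamma=\gamma$.

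*Case (ii).* Write $\sigma,y,\rho$ for $\sigma_i,y_i,\rho_i$. The vector $r$ is unchanged. By concavity of the logarithm, the determinant term changes by

$$\tfrac12\log(1-\sigma+\sigma e^{2s})\ge s\sigma.$$

Put $\kappa=(e^{2s}-1)/(1-\sigma+\sigma e^{2s})$. It has the sign of $s$, and $|\kappa|\le3\eta$. By (2.3), the numbers $\sigma_j$ change by

$$\xi_i=\kappa\sigma(1-\sigma),\qquad \xi_j=-\kappa P_{ij}^2\quad(j\ne i).$$

First make these changes with all multipliers fixed. The sum of the $\psi$-terms changes by

$$4\sum_j(1-\rho_j)\xi_j-2\sum_j\xi_j^2/y_j .$$

The first sum is nonnegative. Indeed, its $i$th term is $E|\xi_i|$, while $|1-\rho_j|\le E$ and $\sum_{j\ne i}|\xi_j|\le|\xi_i|$ by (2.2). Also, $|\xi_j|\le|\kappa|\sigma_j$ and $\sum_j|\xi_j|\le2|\kappa|\sigma$. The loss is therefore at most $4\kappa^2R\sigma\le36\eta^2R\sigma$.

Next replace $y$ by $e^{-s}y$. Since $|\xi_i|\le3\eta\sigma$, this changes $\Psi$ by

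$$y(1-e^{-s})-\frac{2(\sigma+\xi_i)^2}{y}(e^s-1)\ \ge\ s(y-2\sigma\rho)-\eta^2y-16\eta^2\sigma\rho .$$

The terms linear in $s$ add up to

$$s(\sigma+y-2\sigma\rho)=sy(1-\rho)(1+2\rho)=\eta E(y+2\sigma).$$

As $E>1/4$ implies $E>R/5$, the total gain is at least

$$(\eta/5-52\eta^2)R(y+\sigma)\ge\eta Ry(1+\rho)/10 .$$

Either $\rho=R$, or $\rho<1$ and $R\le2$. In both cases $1+\rho\ge R/2$. Case (i) did not apply, so $R^2y\ge\gamma$, and the gain is at least $\eta\gamma/20$.

*Case (iii).* Now $3/4\le\rho_j\le5/4$ and $y_j\ge\gamma/2$ for all $j$. Thus $\sigma_j\ge\gamma/3$, and (2.2) gives (c). Since $\beta=100\gamma$,

$$|\Delta_j|\le\beta\sqrt{\beta\sigma_j}=\beta y_j\sqrt{\beta\rho_j/y_j}\le16\beta y_j.$$

By (2.8) and (2.9), the shift loses at most $1251\beta^2$.

Appending $v$ increases the determinant term by $\frac12\log(1+\beta)\ge\beta/2-\beta^2/4$. It also contributes the summand $\psi(\beta/(1+\beta),\beta)\ge\beta-2\beta^3$.

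Each old $\sigma_j$ decreases by $(b_j^TQv)^2/(1+\beta)\le\beta\sigma_j$, and these decreases sum to at most $\beta$. The old ratios $\sigma_j/y_j$ stay at least $\frac34(1-17\beta)$. By (2.4), the old summands lose at most $\beta+51\beta^2$. The net gain is at least

$$\beta/2-27\gamma-1303\beta^2\ge\gamma .$$

For (a), every shift has $\|tQv\|\le|t|\sqrt{v^TQv}\le1$, and the new $H$ is at most $2H$ in the semidefinite order. For (b), an appended vector has multiplier $\beta$. A vector is lengthened only in case (ii) with $\rho<1$, where $R\le2$ and hence $y\ge\gamma/4$. ∎

We now apply the procedure to (1.1). The *incumbent* is the best feasible point found so far. If it exists, let $\tau$ be its value and put $h=c-\tau d$.

Every $b_j$ will be a positive multiple either of a row of $A$ or of a vector $c-\tau_jd=h+(\tau-\tau_j)d$ with $\tau_j\le\tau$. We can therefore write

$$y_jb_j=\lambda_ja_j+\mu_jh,\qquad\lambda_j,\mu_j\ge0, \tag{2.10}$$

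where $a_j$ is a row of $A$. For the first kind $\mu_j=0$, and for the second kind $a_j=d$. Terms involving $h$ are absent until there is an incumbent.

**Algorithm 2.1.**

Input: The oracle, the objective $c$, and a number $\delta\in(0,1]$.
Output: One of the verdicts *infeasible*, *unbounded*, or *optimal*, and the incumbent if there is one.

0. Start with $L=\mathbb R^n$, an empty list, and no incumbent.
1. If $\Pi d=\mathbf 0$, stop and report *unbounded* if there is an incumbent, and *infeasible* otherwise. If there is an incumbent and $\Pi h=\mathbf 0$, stop and report *optimal*.
2. If some $j$ has $\delta\lambda_j>\|r\|$ and $\Pi a_j\ne\mathbf 0$, replace $L$ by $L\cap a_j^\perp$ and go to Step 1.
3. Execute the basic procedure once and go to Step 1. If it requests a vector (2.9), answer as follows.
   - If $x_1\le0$, supply $d$.
   - Otherwise call the oracle at $x/x_1$. If it returns a row, supply that row.
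   - If it accepts, update the incumbent and $h$. If now $\Pi h=\mathbf 0$, stop and report *optimal*. Otherwise supply $h$.

Each supplied vector satisfies (2.9). For a returned row $a$, this follows from $a^Tx<0$ and $x\in L$. For $h$, we have $h^Tx\le0$ because $\tau\ge c^Tx/x_1$.

**Lemma 2.5.** *For every $\delta\in(0,1]$, Algorithm 2.1 stops after $O(n\log(n/\delta))$ oracle calls and $O(n^3\log(n/\delta))$ operations.*

*Proof.* Consider the run up to the end of the $N$th execution of the basic procedure. By Lemmas 2.2 and 2.4, throughout this period

$$\|r\|\le N,\qquad m\le m_0:=3n/\gamma+1 .$$

When an execution begins, Step 2 does not apply, so $\lambda_j\|\Pi a_j\|\le N/\delta$ for all $j$. Summing (2.10) and projecting on $L$ gives

$$\Big(\sum_j\mu_j\Big)\|\Pi h\|\le N+m_0N/\delta .$$

Consequently,

$$y_j\|\Pi b_j\|\le W:=(m_0+2)N/\delta\quad\text{for all }j.$$

This bound does not involve $c$.

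It follows by induction that $\|\Pi b_j\|\le8W/\gamma$ whenever an execution begins. For a vector appended or lengthened by the preceding execution, use Lemma 2.4(b). For every other vector, $\|\Pi b_j\|$ has not increased. Thus, throughout the period,

$$\|H\|\le\Lambda:=2\big(1+m_0(8W/\gamma)^2\big).$$

Initially $\Psi=0$. At the end $\Psi\le\frac n2\log\Lambda+4n$, by (2.2) and (2.4). The subspace shrinks at most $n$ times. Lemmas 2.2 and 2.4 now give

$$\frac{\eta\gamma}{20}N\le n(8+\log\Lambda)=O\big(n\log(nN/\delta)\big).$$

Hence $N=O(n\log(n/\delta))$. Step 3 makes at most one oracle call each time it is entered.

We maintain $Q$, $\Pi$, and the numbers $\sigma_j$. By (2.3) and (2.5), each change of $Q$ has rank at most one, and the same is true of $\Pi$. All these quantities, as well as $r$, $x$, and $\Delta$, can therefore be updated in $O(n^2+mn)=O(n^2)$ operations. In Step 2, the condition $\Pi a_j\ne\mathbf 0$ is equivalent to $\sigma_j>0$ for vectors of the first kind. For the second kind it follows from Step 1. ∎

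**Theorem 2.1.** *If $\delta\le\delta_A$, then Algorithm 2.1 solves (1.1) with $O(n\log(n/\delta))$ oracle calls and $O(n^3\log(n/\delta))$ operations. Its verdict is correct, and with the verdict "optimal" the incumbent is an exact optimal solution. These conclusions also hold for the subsystem formed by $d$ and the rows returned by the oracle.*

*Proof.* Let $g\in L$ be elementary, and suppose that $h^Tg\ge0$ if there is an incumbent. If Step 2 selects $j$, then (2.10) gives

$$\lambda_ja_j^Tg\le r^Tg\le\|r\|<\delta\lambda_j .$$

So $a_j^Tg<\delta_A$, which forces $a_j^Tg=0$. Thus $g$ remains in $L$. Together with Lemma 2.1, this has three consequences.

- If (1.1) is feasible, some elementary $g$ has $g_1>0$. It stays in $L$ as long as there is no incumbent. Hence the verdict *infeasible* is impossible.
- If (1.1) is unbounded, decomposing an improving ray gives an elementary $g$ with $g_1=0$ and $c^Tg>0$. Then $h^Tg>0$ for every incumbent. So $g$ always stays in $L$, and the verdict *optimal* is impossible.
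- If (1.1) has finite optimal value $\tau^*$, decomposing an optimal solution gives an elementary $g$ with $g_1>0$ and $c^Tg=\tau^*g_1$. Then $h^Tg=(\tau^*-\tau)g_1\ge0$, so $g$ always stays in $L$ and $\Pi d\ne\mathbf 0$. The algorithm must stop with $\Pi h=\mathbf 0$, which gives $\tau=\tau^*$.

If (1.1) is infeasible, there is never an incumbent, and only the verdict *infeasible* is possible. This proves correctness, and Lemma 2.5 gives the bounds.

Finally, let $A'$ be the stated subsystem. Then $\delta_{A'}\ge\delta_A$, and every oracle answer is also a legitimate answer for $A'$. The same run is therefore a correct run for $A'$. ∎

**Remark 2.1.** The proof of Lemma 2.5 uses only (2.9), (2.10), and Step 2. Its bounds therefore hold for the following two variants. For $\delta\le\delta_A$, they are correct by the first paragraph of the preceding proof.

(a) To find a nonzero solution of $Ax\ge\mathbf 0$, omit $d$ and $h$. Query $x$, or any nonzero vector of $L$ if $x=\mathbf 0$, and supply the returned row. Stop when the oracle accepts or $L=\{\mathbf 0\}$. In the latter case there are no elementary vectors, so the cone is $\{\mathbf 0\}$. This solves the problem of [1] for cones of any dimension.

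(b) To find an improving ray of (1.1), start with $L=d^\perp$ and keep $h=c$ throughout. Supply $c$ if $c^Tx\le0$. Otherwise query $x$ and supply the returned row. Stop when the oracle accepts or $\Pi c=\mathbf 0$. In the latter case there is no improving ray.

**Corollary 2.1.** *Without any information about $\delta_A$, one can find optimal primal and dual solutions of (1.1), a Farkas certificate of infeasibility, or a feasible point and an improving ray. This takes $O(n\log(n/\delta_A))$ oracle calls and a number of operations polynomial in $n$ and $\log(1/\delta_A)$.*

*Proof.* Run Algorithm 2.1 with $\delta=n^{-2^k}$ for $k=0,1,\dots$. After the verdict *unbounded*, run variant (b) with the same $\delta$, and finish if it finds a ray.

After any other verdict, solve the explicit program given by $A'$ with the algorithm of [3] quoted in the introduction. Its oracle calls are answered by scanning $A'$. Finish if this program is infeasible or its optimal value equals the value of the incumbent. Its Farkas certificate or dual solution is then valid for $A$.

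By Theorem 2.1 and Remark 2.1, we finish no later than the first $k$ with $\delta\le\delta_A$. The bounds of Lemma 2.5 grow geometrically in $k$, which gives the total. ∎

## 3. LOWER BOUNDS

In this section algorithms may be randomized and may use unlimited computation. Each hard instance has a fixed matrix and an oracle whose answer depends only on the query. We count the output point as a final query.

Let $M\ge3$ be an integer and $\ell=\lfloor\log_3M\rfloor$. A *random chain* is defined by independent uniform digits $\omega_1,\dots,\omega_\ell\in\{0,2\}$. It consists of the nested intervals

$$[s_k,t_k]\subseteq[0,M],\qquad s_k=\sum_{i\le k}\omega_i3^{\ell-i},\quad t_k=s_k+3^{\ell-k}\qquad(1\le k\le\ell).$$

Given the earlier digits, the two possibilities for the $k$th interval are at distance at least $1$.

We expose a digit only when the oracle first needs it. In both constructions below, each newly exposed digit has a value, determined by the past, that ends the current call with a violated row. Whether these values occur is a sequence of independent fair coin tosses, which we extend by further tosses if the run ends. Hoeffding's inequality gives, for every positive integer $D$,

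$$\Pr[\text{at least }D\text{ digits are exposed in at most }D/4\text{ calls}]\le e^{-D/8}. \tag{3.1}$$

We first record the classical bisection argument in terms of $\delta$.

**Proposition 3.1.** *For sufficiently large $n$ and $\delta\le n^{-2}$, finding a feasible point of (1.1) with probability at least $1/2$ on all feasible systems with $\delta_A\ge\delta$ requires $\Omega(n\log(n/\delta))$ calls.*

*Proof.* Let $M=\lfloor(4n\delta)^{-1/2}\rfloor$. List first the rows $x_1\ge0$ and $0\le x_i\le Mx_1$ for $i\ge2$. Then, for each $i\ge2$, take an independent chain and list $s_kx_1\le x_i\le t_kx_1$ in order of $k$. The oracle returns the first violated row.

All subdeterminants are at most $2M$ in absolute value. An integer matrix with subdeterminants bounded by $\Delta$ has $\delta_A\ge1/(n\Delta^2)$; see [3, Section 1.1]. Hence $\delta_A\ge\delta$.

A nonzero query that reaches the chains has $x_1>0$, so (3.1) applies. A query is accepted only after all $(n-1)\ell=\Omega(n\log(n/\delta))$ digits have been exposed. ∎

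In that example each variable is used for one search. The next construction uses the same variables again at $\Omega(n)$ different scales. At each scale only one pair of variables can take large values, and identifying it requires searches in many pairs. All the other pairs remain available at the next scale.

**Theorem 3.1.** *Let $n\ge16$, let $M\ge\sqrt n$ be an integer, and put $p=\lfloor n/8\rfloor$. There is a distribution of integer matrices $A$ with $n$ columns, together with separation oracles, such that:*

*(a) each row has at most three nonzero entries, all at most $M$ in absolute value;*

*(b) $Ax>\mathbf 0$ has a solution;*

*(c) an algorithm making at most $\ell p^2/32$ calls finds a nonzero solution of $Ax\ge\mathbf 0$ with probability at most $2e^{-p/32}$.*

*Proof.* Name the $n$ variables

$$z_0,\dots,z_{n-4p},\qquad u_1,\dots,u_p,\qquad v_1,\dots,v_p,\qquad w_1,\dots,w_{2p-1}.$$

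The variable $z_0$ plays the role of $x_1$ in (1.1). Write $\alpha_j=z_{4j-2}$ and $\varepsilon_j=z_{4j}$ for $1\le j\le p$, and put $w_0=0$.

The *public rows* require all variables to be nonnegative and impose

$$u_i\le z_0,\qquad v_i\le z_0,\qquad w_i\le w_{i-1}+u_i\qquad(1\le i\le p),$$

$$w_{p+j}\le w_{p+j-1}-\alpha_j\qquad(1\le j<p),$$

$$(M-1)z_{k+1}\le z_k\le Mz_{k+1}\qquad(0\le k<n-4p).$$

Under these rows, $z_0=0$ forces all variables to vanish. Also, $(M-1)^2>n/4\ge2p$. So every nonzero solution of the public rows satisfies

$$\sum_{i=1}^pu_i\ge\alpha_1+\dots+\alpha_{p-1},\qquad\alpha_j>2p\,\varepsilon_j>0. \tag{3.2}$$

Choose a uniformly random permutation $\pi$ of $\{1,\dots,p\}$ and let $S_j=\{\pi(j),\dots,\pi(p)\}$. Independently, choose a random chain $[s_k^{ij},t_k^{ij}]$ for every pair $i,j\le p$. For $j<p$ and $i\in S_j$, the *hidden rows* are

$$s_k^{ij}u_i-\varepsilon_j\le v_i\le t_k^{ij}u_i+\varepsilon_j\qquad(1\le k\le\ell), \tag{3.3}$$

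$$u_i\le\alpha_j\ \text{ if }i=\pi(j),\qquad u_i\le\varepsilon_j\ \text{ if }i\ne\pi(j). \tag{3.4}$$

Property (a) is immediate.

*Proof of (b).* Put $z_k=(M-\frac12)^{-k}$. Then $M\alpha_1<z_0$ and $M\alpha_{j+1}<\varepsilon_j$. For $i=\pi(j)$, set

$$u_i=(1-\theta)\alpha_j,\qquad v_i=\big(s_\ell^{ij}+\tfrac12\big)u_i,$$

where $\theta>0$ is so small that $\sum_iu_i>\alpha_1+\dots+\alpha_{p-1}$. Choose the $w_i$ successively, each slightly below its upper bound. All public rows then hold strictly, and so do (3.3) and (3.4) for $i=\pi(j)$.

For every other $i\in S_j$ we have $0<v_i<Mu_i<M\alpha_{j+1}<\varepsilon_j$. Hence those rows hold strictly too.

*The oracle.* It inspects rows in the following order and returns the first violated one. It starts with the public rows, in a fixed order. It then performs stages $j=1,\dots,p-1$. In stage $j$, it takes the least $i\in S_j$ maximizing $u_i$, inspects (3.3) in order of $k$, and then inspects (3.4). If all stages are passed, it inspects all remaining rows.

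We claim that the index chosen in stage $j$ satisfies $u_i>2\varepsilon_j$, and that passing the stage implies $i=\pi(j)$ and $u_i\le\alpha_j$. By induction, a query reaching stage $j$ has $u_{\pi(k)}\le\alpha_k$ for all $k<j$. Then (3.2) gives $\sum_{i'\in S_j}u_{i'}\ge\alpha_j$, so $u_i\ge\alpha_j/p>2\varepsilon_j$. The second assertion follows from (3.4).

*Proof of (c).* End the experiment as soon as a query passes all stages. Every solution is such a query.

Suppose a query satisfied (3.3) for both values of a newly exposed digit. The gap between the two intervals would give $u_i\le2\varepsilon_j$, contrary to the claim. Thus (3.1) applies.

When stage $j$ is reached, $\pi(1),\dots,\pi(j-1)$ have already been exposed. The only further information about $\pi$ that this stage needs is the answer to the question "is $\pi(j)=i$?". This question is asked only after all $\ell$ digits of the chain $(i,j)$ have been exposed.

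Let $N_j$ be the number of distinct indices $i$ tested for $\pi(j)$, up to and including the positive answer. If the algorithm stops early, define the remaining $N_j$ by completing the tests in a fixed order.

Conditional on everything exposed so far, $\pi(j)$ is uniform among the members of $S_j$ not yet rejected in stage $j$. The $N_j$ are therefore independent, and $N_j$ is uniform on $\{1,\dots,p-j+1\}$. Their sum has expectation at least $p^2/4$, so Hoeffding's inequality gives

$$\Pr\Big[\sum_{j<p}N_j\le p^2/8\Big]\le e^{-p/32}.$$

Outside this event, passing all stages requires the exposure of at least $D=\lceil\ell p^2/8\rceil$ digits. By (3.1), this happens within $\ell p^2/32$ calls with probability at most $e^{-D/8}\le e^{-p/32}$. ∎

**Corollary 3.1.** *There is an absolute constant $C$ such that, for all sufficiently large $n$, the number of oracle calls needed to solve (1.1) is*

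*(a) $\Theta(n^2\log M)$ for integer rows with at most three nonzero entries, bounded in absolute value by $M\ge\sqrt n$;*

*(b) $\Theta(n^2\varphi)$ for rational rows of binary size at most $\varphi$, where $\varphi\ge Cn$.*

*The upper bounds are deterministic and hold for every real objective. The lower bounds hold for randomized algorithms that find a nonzero point of a full-dimensional cone with probability at least $1/2$.*

*Proof.* Suppose the rows are integral and have norm at most $K$. Take $k$ independent rows and a row $a$ outside their span. The distance from $a/\|a\|$ to that span is $\sqrt{G'/G}/\|a\|$, where $G$ and $G'$ are the Gram determinants without and with $a$. Integrality gives $G'\ge1$, and Hadamard's inequality gives $G\le K^{2k}$. Hence $\delta_A\ge K^{-n}$.

In (a), take $K=2M$. In (b), clear the denominators of each row and take $K=2^{O(\varphi)}$. Theorem 2.1 gives both upper bounds.

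The lower bound in (a) is Theorem 3.1. The rows of that theorem have binary size $O(n+\log M)$, including their zero entries. If $C$ is large enough, we can choose $M\ge\sqrt n$ with $\log M=\Theta(\varphi)$ so that this size is at most $\varphi$. This gives the lower bound in (b). ∎
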